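# Ill-conditioning in Closed-loop Regularized FIR Identification: A Condition-number-free Bound for Linear Feedback and a Sharp Half Log-determinant Law for Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an ill-conditioned regression matrix $\Phi$ affects kernel-based regularization when the input is generated by feedback, with tuning by empirical Bayes (EB) or Stein's unbiased risk estimator (SURE). The model is a single-input FIR model of order $n$, initially at rest, with $N$ samples and white Gaussian noise of known variance. For general regressors, the fitted noise can be as large as the log-determinant in the EB cost. We show that FIR models behave differently.

First, under every linear feedback, possibly time-varying, with bounded input second moments, the mean output error for a fixed positive definite kernel has a bound free of $N$ and of $\operatorname{cond}(\Phi^T\Phi)$. Second, under arbitrary feedback with bounded input and fixed $n$, the fitted noise is at most half the log-determinant and at most $\lfloor (n-1)/2\rfloor\log\operatorname{cond}(\Phi^T\Phi)$, up to $O_p(\log\log N)$. For $n\ge3$, an explicit multisine experiment attains both bounds. Third, for bounded inputs and bounded families of regular kernels, EB with weight $\beta$ on its log-determinant satisfies an oracle inequality under all feedback if $\beta>1/2$, and can violate it if $\beta<1/2$. Standard EB is therefore protected, whereas SURE can be as poor as least squares.

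## I. INTRODUCTION

The kernel-based regularization method estimates an impulse response by least squares (LS) with a quadratic penalty tuned from the data [2], [3]. The two most studied tuning rules are EB and SURE. EB penalizes complexity by a log-determinant, and SURE by a trace.

Ju, Chen, Mu and Ljung [1] compared the two rules when $\Phi$ is ill-conditioned. Their bounds for SURE contain one more power of $\operatorname{cond}(\Phi^T\Phi)$ than those for EB. They also noted that the output error of LS does not depend on the condition number, and their simulations show almost equal output fits for EB and SURE. That analysis and the related work [4]–[8] concern regressors that do not depend on the noise.

Feedback is a common source of ill-conditioning, and it makes $\Phi$ depend on the noise. This raises two questions:

1. under feedback, how does the output error of a regularized FIR estimator depend on $\operatorname{cond}(\Phi^T\Phi)$?
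2. how large must the penalty of a tuning rule be to withstand every feedback, and is the penalty of EB or of SURE large enough?

The closest results treat general predictable regressors.

- Lai and Wei [9] proved that LS is strongly consistent when the smallest eigenvalue of $\Phi^T\Phi$ diverges faster than the logarithm of the largest. Their borderline counterexample is a *linear* time-varying feedback, and its output error grows like $\log N$.
- The method of mixtures [10], [11] bounds the fitted noise by the full log-determinant.
- Whitehouse, Wu and Ramdas [12] give a bound of order $n\log\operatorname{cond}(\Phi^T\Phi)$ plus an iterated logarithm.
- Lower bounds of order $n\log N$ appear in [13], [14]; see also [15].

These results do not exploit the fact that the columns of an FIR regression matrix are shifts of one signal.

We show that this structure changes the answers. Under linear feedback with bounded input second moments, the condition number disappears from the bound (Theorem 1). Under arbitrary feedback with bounded input it returns, but for fixed $n\ge3$ the worst case is exactly half the log-determinant to leading order (Theorems 2 and 4).

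The factor one half settles the second question. For general regressors, the EB penalty lies at the critical level and EB can fail (Proposition 1). For FIR models with bounded input, it is twice the critical level and EB satisfies an oracle inequality (Theorem 3). SURE does not (Theorem 4).

Sections II and III introduce the model, kernels and tuning rules. Section IV treats linear feedback and Section V arbitrary feedback. Section VI constructs the worst-case experiment, and Section VII concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

## II. REGULARIZED LEAST SQUARES ESTIMATION FOR THE FIR MODEL UNDER FEEDBACK

Consider
$$
y(t)=\phi^T(t)\theta_0+v(t),\qquad \phi(t)=[u(t-1),\dots,u(t-n)]^T,\qquad t=1,\dots,N, \tag{1}
$$
with $u(t)=0$ for $t<0$. In matrix form, $Y=\Phi\theta_0+V$. The following assumption holds throughout and allows any causal feedback.

**Assumption 1.** *There is a filtration $(\mathcal G_t)_{t\ge0}$ such that $u(t)$ and $v(t)$ are $\mathcal G_t$-measurable, and $v(t)\sim\mathcal N(0,\sigma^2)$ is independent of $\mathcal G_{t-1}$. The variance $\sigma^2>0$ is known.*

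We write $\|\cdot\|$ for the Euclidean norm, $\lambda_1\ge\dots\ge\lambda_n$ for eigenvalues, and $\operatorname{cond}=\lambda_1/\lambda_n$. The letter $C$ denotes an absolute constant that may change between occurrences.

For a kernel matrix $P\succeq0$, put $\|\theta\|_P^2=\theta^TP^+\theta$ on the range of $P$, and $\|\theta\|_P=\infty$ elsewhere. With $Q=\Phi P\Phi^T+\sigma^2I_N$, the regularized estimator is
$$
\hat\theta^{\rm R}(P)=P\Phi^TQ^{-1}Y=\arg\min_\theta\left\{\|Y-\Phi\theta\|^2+\sigma^2\|\theta\|_P^2\right\}. \tag{2}
$$
The minimum in (2) equals $\sigma^2Y^TQ^{-1}Y$. We measure an estimator by its output error
$$
\operatorname{err}(\hat\theta)=\|\Phi(\hat\theta-\theta_0)\|^2/\sigma^2 .
$$
The criterion $\mathrm{MSE}_y$ of [1] equals $\sigma^2(N+\mathbb E\operatorname{err})$. Also, $\|\hat\theta-\theta_0\|^2\le\sigma^2\operatorname{err}(\hat\theta)/\lambda_n(\Phi^T\Phi)$.

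Define the degrees of freedom, the log-determinant and the *fitted noise* by
$$
d(P)=\operatorname{Tr}(\Phi P\Phi^TQ^{-1}),\qquad L(P)=\log\det(Q/\sigma^2),
$$
$$
\Gamma(P)=\frac{V^T\Phi P\Phi^TQ^{-1}V}{\sigma^2}=\max_x\left\{\frac{2V^T\Phi x-\|\Phi x\|^2}{\sigma^2}-\|x\|_P^2\right\}. \tag{3}
$$
Both $L$ and $\Gamma$ increase with $P$, and $L(P+P')\le L(P)+L(P')$. For $P\succ0$ we have $\hat\theta^{\rm R}-\theta_0=(\Phi^T\Phi+\sigma^2P^{-1})^{-1}(\Phi^TV-\sigma^2P^{-1}\theta_0)$, and therefore
$$
\operatorname{err}(\hat\theta^{\rm R}(P))^{1/2}\le\Gamma(P)^{1/2}+\|\theta_0\|_P. \tag{4}
$$

For a deterministic input, $\mathbb E\Gamma(P)=d(P)\le n$. For general predictable regressors, the known bound [10], [11] is
$$
\Gamma(P)\le L(P)+2\log(1/\delta)\quad\text{with probability at least }1-\delta. \tag{5}
$$

The FIR structure enters through Parseval's identity. For $x\in\mathbb R^n$, let
$$
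p_x(z)=\sum_{k=1}^nx_kz^{k-1},\qquad U(z)=\sum_{t=0}^{N-1}u(t)z^t .
$$
Let $\Phi_+$ have rows $\phi^T(N+1),\dots,\phi^T(N+n-1)$, computed with $u(t)$ replaced by zero for $t\ge N$. Its $k$th column has at most $k-1$ nonzero entries. The Toeplitz matrix $T=\Phi^T\Phi+\Phi_+^T\Phi_+$ satisfies
$$
x^TTx=\frac1{2\pi}\int_{-\pi}^{\pi}|p_x(e^{i\omega})|^2\,|U(e^{i\omega})|^2\,d\omega. \tag{6}
$$

## III. KERNEL DESIGN AND HYPER-PARAMETER ESTIMATION

### A. Kernel Design

For $\kappa\ge1$ and $\bar p>0$, let $\mathcal K(\kappa,\bar p)$ consist of all $P$ such that $\lambda_1(P)\le\bar p$ and
$$
D\preceq P\preceq\kappa D\quad\text{for some }D=\operatorname{diag}(D_1,\dots,D_n),\quad D_1\ge\dots\ge D_n\ge0 .
$$
We call these kernels *regular*. Examples are:

- the ridge kernel $cI_n$, with $\kappa=1$;
- the DC kernel $P_{ij}=c\alpha^{(i+j)/2}\rho^{|i-j|}$ [3], where $0\le\alpha\le1$ and $|\rho|<1$, with $\kappa=(1+|\rho|)^2/(1-|\rho|)^2$;
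- the TC kernel $P_{ij}=c\alpha^{\max(i,j)}$ with $\alpha<1$, which is the case $\rho=\sqrt\alpha$;
- any $P\succ0$, with $\kappa=\operatorname{cond}(P)$.

The value for DC follows from the extreme values of the spectral density of $\rho^{|k|}$.

### B. Hyper-parameter Estimation

Given a family $\{P(\eta):\eta\in\Omega\}$, we consider the costs
$$
\mathcal F_\beta(\eta)=Y^TQ^{-1}Y+\beta L(P(\eta)),\qquad
\mathcal F_{\rm Sy}(\eta)=\|Y-\Phi\hat\theta^{\rm R}(P(\eta))\|^2+2\sigma^2d(P(\eta)).
$$
Up to an additive constant, $\mathcal F_1$ is the EB cost and $\mathcal F_\beta$ is the scaled EB cost of [7]. The cost $\mathcal F_{\rm Sy}$ is SURE for $\mathrm{MSE}_y$. We assume that measurable minimizers exist, and denote the resulting estimators of $\theta_0$ by $\hat\theta_\beta$ and $\hat\theta_{\rm Sy}$.

**Remark 1.** *When $\theta_0=0$, the expected residual sum of squares underestimates $\mathrm{MSE}_y$ by $2\sigma^2\mathbb E\Gamma(P)$. SURE corrects it by $2\sigma^2d(P)$. The cost $\mathcal F_\beta$ prefers $P$ to the zero kernel exactly when $\Gamma(P)>\beta L(P)$. Both questions of Section I thus concern the position of $\Gamma$ between $d$ and $L$.*

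## IV. EFFECTS OF $\operatorname{cond}(\Phi^T\Phi)$ UNDER LINEAR FEEDBACK

**Assumption 2.** *The vector $(u(0),\dots,u(N-1))$ is Gaussian, possibly degenerate and with any mean.*

This holds for every controller $u(t)=r(t)+\sum_{j\le t}k_{t,j}y(j)$ with deterministic gains, when the reference $r$ is deterministic, or Gaussian and independent of the noise. No stationarity, mixing or excitation is required.

**Theorem 1.** *Under Assumptions 1 and 2, fix $P\succ0$. Let $h_1,\dots,h_n\in[0,1)$ be the eigenvalues of $(\mathbb ET+\sigma^2P^{-1})^{-1}\mathbb ET$, and put*
$$
\bar d=\sum_ih_i,\qquad \bar b=\mathbb E\operatorname{Tr}(\Phi_+P\Phi_+^T)/\sigma^2 .
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Gamma(P)\le2\sum_{i=1}^n\log\left[1+(16/\delta)^4(1+\bar d)^2(1+\bar b)\,h_i\right]+4\log(4/\delta). \tag{7}
$$

In (5), the logarithms act on the eigenvalues of $P\Phi^T\Phi/\sigma^2$, which can grow with $N$. In (7), these eigenvalues are replaced by numbers below one.

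**Corollary 1.** *Suppose in addition that $\mathbb Eu(t)^2\le\bar u^2$ for all $t$.*

1. *With $s=\lambda_1(P)\bar u^2/\sigma^2$, for every $N$,*
$$
\mathbb E\operatorname{err}(\hat\theta^{\rm R}(P))\le2\|\theta_0\|_P^2+Cn\log(2n(1+s)).
$$
2. *For a TC or DC kernel with fixed $c>0$, $0<\alpha<1$ and $|\rho|<1$, we have $\mathbb E\Gamma(P)=O(\log N\log\log N)$, uniformly in $n$ and in the controller.*
3. *Fix $n$, $\theta_0$ and a kernel family containing a positive definite kernel. If $\lambda_n(\Phi^T\Phi)\to\infty$ in probability, then $\operatorname{err}(\hat\theta^{\rm LS})$ and $\operatorname{err}(\hat\theta_{\rm Sy})$ are $O_p(1)$. Both estimators then converge to $\theta_0$ in probability, however fast $\operatorname{cond}(\Phi^T\Phi)$ grows.*

**Remark 2.** *By part 3, the linear counterexample of [9] has no counterpart in model (1) with bounded input second moments. In part 2, the bound (5) can be of order $\log^2N$, while the open-loop value $d(P)$ is $O(\log N)$.*

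**Remark 3.** *The proof applies the small-ball idea [17] at each frequency in (6), and needs no independence between frequencies. Time-domain lower bounds for the Gram matrix of a causal Gaussian process are given in [16].*

## V. EFFECTS OF $\operatorname{cond}(\Phi^T\Phi)$ UNDER ARBITRARY FEEDBACK

We now drop Assumption 2 and require only an amplitude constraint.

**Assumption 3.** *$|u(t)|\le\bar u$ for all $t$.*

Put
$$
m=\left\lfloor\frac{n-1}2\right\rfloor,\qquad s=\frac{\bar p\,\bar u^2}{\sigma^2},\qquad
r_N(\delta)=Cn\log\big[2n\kappa(1+s)\log(3N/\delta)\big]+2\log(1/\delta).
$$

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $P\in\mathcal K(\kappa,\bar p)$ satisfy*
$$
\Gamma(P)\le\min\left\{\tfrac12L(P),\ m\log\min\{\operatorname{cond}(\Phi^T\Phi),N\}\right\}+r_N(\delta). \tag{8}
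$$

For fixed $n,\kappa,s,\delta$, the remainder is $O(\log\log N)$. When $n$ is of order $\log N$, it is $O(\log N\log\log N)$, while $L(P)$ can be of order $\log^2N$.

**Remark 4.** *The proof counts the information needed to describe the error polynomial. By (6), a small relative error on the unit circle is harmless for every bounded input. Only zeros near the circle must therefore be located precisely. A conjugate pair of such zeros has two real coordinates, but only its angle is expensive to describe. This produces both the factor $1/2$ and the number $m$.*

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold and that $P(\eta)\in\mathcal K(\kappa,\bar p)$ for all $\eta\in\Omega$. With probability at least $1-\delta$, for every $\beta>1/2$,*
$$
\operatorname{err}(\hat\theta_\beta)\le\inf_{\eta\in\Omega}\frac{(2\beta+1)\|\theta_0\|_{P(\eta)}^2+4\beta^2\,[L(P(\eta))+r_N(\delta)]}{2\beta-1}. \tag{9}
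$$
*In particular, EB satisfies*
$$
\operatorname{err}(\hat\theta_1)\le\inf_{\eta\in\Omega}\left\{3\|\theta_0\|^2_{P(\eta)}+4L(P(\eta))\right\}+4r_N(\delta). \tag{10}
$$

**Remark 5.** *Up to a term free of $\eta$, the quantity $\|\theta_0\|_P^2+L(P)$ is a finite-sample form of the limit cost $W_b$ in [1], [5]. The coefficient $4\beta^2/(2\beta-1)$ is smallest at $\beta=1$. This parallels the rule of Birgé and Massart [18] of using twice the minimal penalty. The passage from (8) to (9) is the usual argument for penalized criteria [18], [19].*

## VI. A WORST-CASE EXPERIMENT

Fix $n\ge3$, $\theta_0$ and $\bar u>0$. Dividing all signals by $\sigma$, we may take $\sigma=1$. As in the examples of [9], [13], [14], the regressors will be kept nearly orthogonal to a direction that is updated from the noise. We achieve this with one bounded input by moving the frequencies of a multisine.

For $\xi=(\xi^{(0)},\dots,\xi^{(m-1)})\in\mathbb R^m$, let $x_\xi=x_0+B\xi\in\mathbb R^n$ be the coefficient vector of
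$$
1+z^{2m}+\sum_{j=0}^{m-1}\xi^{(j)}(z^{m+j}+z^{m-j}).
$$
At $z=e^{i\omega}$ this polynomial equals $2e^{im\omega}[\cos m\omega+\sum_j\xi^{(j)}\cos j\omega]$. On a small closed ball $\Xi$ around $\xi=0$, the bracket has $m$ distinct zeros $\omega_l(\xi)\in(0,\pi)$, depending smoothly on $\xi$. The filter $x_\xi$ annihilates the multisine
$$
u_\xi(t)=\frac{\bar u}m\sum_{l=1}^m\cos(\omega_l(\xi)t).
$$
With $f(\omega)=[1,\cos\omega,\dots,\cos((m-1)\omega)]^T$, define
$$
G(\xi)=\frac{2\bar u^2}{m^2}\sum_{l=1}^mf(\omega_l(\xi))f^T(\omega_l(\xi)).
$$
This matrix is positive definite because the numbers $\cos\omega_l(\xi)$ are distinct.

For large $N$, put
$$
\nu=\log N,\qquad q=\sqrt{1-1/\nu},\qquad N_i=\lceil\nu^6q^{-2i}\rceil,\qquad t_1=0,\quad t_{i+1}=t_i+N_i+n-1 .
$$
Let $M$ be the largest integer with $t_{M+1}\le N$. Start from $\xi_0=0$, and for $i=1,\dots,M$ proceed as follows.

1. Apply $u(t)=u_{\xi_{i-1}}(t)$ for $t_i\le t<t_{i+1}$. If $\xi_{i-1}\notin\Xi$, apply $u_0(t)$ instead.
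2. Let $X_i$ and $V_i$ consist of the $N_i$ *steady rows* $t_i+n\le t\le t_{i+1}$ of $\Phi B$ and of $Y-\Phi\theta_0$.
3. Set
$$
g_i=(X_i^TX_i)^{-1/2}X_i^TV_i,\qquad \xi_i=\xi_{i-1}+\nu^{-2}q^iG(0)^{-1/2}g_i .
$$

Finally, put $u(t)=0$ for $t\ge t_{M+1}$. This controller satisfies Assumptions 1 and 3. It depends on $N$ and $\theta_0$, but not on the kernel.

**Theorem 4.** *Fix $P\succ0$ and a kernel family containing $P$. In the experiment above, as $N\to\infty$, the following statements hold, with limits in probability.*

1. *Both bounds in (8) are attained:*
$$
\frac{\Gamma(P)}{\log N}\to m,\qquad\frac{L(P)}{\log N}\to2m,\qquad\frac{\log\operatorname{cond}(\Phi^T\Phi)}{\log N}\to1 .
$$
2. *Each of $\hat\theta^{\rm LS}$, $\hat\theta^{\rm R}(P)$ and $\hat\theta_{\rm Sy}$ satisfies $\operatorname{err}/\log N\to m$.*
3. *If $\theta_0=0$ and $0\le\beta<1/2$, then $\operatorname{err}(\hat\theta_\beta)\ge[(1-\sqrt{2\beta})^2m-o_p(1)]\log N$.*

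**Corollary 2.** *Fix $n$, $\theta_0$, $\sigma$, $\bar u>0$ and $P\succ0$. The supremum of $\mathbb E\operatorname{err}(\hat\theta^{\rm R}(P))$ over all inputs satisfying Assumptions 1 and 3 is $(m+o(1))\log N$. For $n\le2$ it is $O(\log\log N)$.*

**Remark 6.** *Take the TC family with $0\le c\le\bar c$ and $0\le\alpha\le\bar\alpha$, where $\bar c>0$ and $0<\bar\alpha<1$, and let $\theta_0=0$. The oracle cost is zero. On the same data, EB has error $O_p(\log\log N)$, while SURE has error $(m+o_p(1))\log N$. Hence no inequality of the form (9), with any fixed coefficients, holds for SURE or for $\beta<1/2$. More generally, suppose that the family in Theorem 3 contains a kernel of rank $n_0$ whose range contains $\theta_0$. Then the EB error is at most $(4n_0+o_p(1))\log N$, whatever the fixed order $n$.*

The protection of EB is lost for general regressors, even at bounded average power.

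**Proposition 1.** *Let $n=2$, $\sigma=1$ and $\theta_0=0$, and take the kernel family $\{0,I_2\}$. There are predictable regressors, not required to have the form (1), with $\operatorname{Tr}(\Phi^T\Phi)\le N$, such that $\Gamma(I_2)/L(I_2)\to1$ in probability and*
$$
\mathbb P\left(\operatorname{err}(\hat\theta_1)\ge\tfrac12\log N\right)\to\tfrac12 .
$$

**TABLE I.** Fitted noise for fixed $n$ and $P\succ0$ as $N\to\infty$

| Data | Bound on $\Gamma(P)$ | Source |
|---|---|---|
| Deterministic input | mean $d(P)\le n$ | classical |
| FIR, linear feedback, bounded second moments | $O_p(1)$ | Theorem 1 |
| FIR, any feedback, bounded input | $\frac12L(P)+O_p(\log\log N)$, with sharp factor for $n\ge3$ | Theorems 2 and 4 |
| General predictable regressors | $L(P)+O_p(1)$, with sharp factor | [10], Proposition 1 |

## VII. CONCLUSIONS

For single-input FIR models with white Gaussian noise, the influence of ill-conditioning depends on the kind of feedback.

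1. Under linear feedback with bounded input second moments, the mean output error for a fixed positive definite kernel is bounded independently of $N$ and $\operatorname{cond}(\Phi^T\Phi)$.
2. Under arbitrary feedback with bounded input and fixed $n\ge3$, the sharp coefficients of $\log\operatorname{cond}(\Phi^T\Phi)$ and of the log-determinant are $\lfloor(n-1)/2\rfloor$ and $1/2$.
3. In the latter setting, $1/2$ is the threshold weight for tuning over bounded regular kernel families. EB lies above it, and the trace penalty of SURE is insufficient.

The lower bounds concern LS and the regularized estimators above, and they use a controller adapted to $\theta_0$. We have not decided the case $\beta=1/2$, or whether the factor $\log n$ in Corollary 1 is needed. ARX and multi-input models are not covered.

## APPENDIX A

We divide all signals by $\sigma$, so that $\sigma=1$. Put $R=\Phi^T\Phi$ and $Z=\Phi^TV$, and let $\Pi$ be the orthogonal projection onto the range of $\Phi$. Define
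$$
\Psi(x)=2x^TZ-\|\Phi x\|^2=\|\Pi V\|^2-\|\Phi x-\Pi V\|^2=\|V\|^2-\|Y-\Phi(\theta_0+x)\|^2. \tag{11}
$$
Let $P\succ0$ belong to the kernel family. By (2) and $0\le d\le n$, each $\hat\theta\in\{\hat\theta^{\rm R}(P),\hat\theta_{\rm Sy}\}$ satisfies
$$
\Psi(\hat\theta-\theta_0)\ge\Psi(x)-\|\theta_0+x\|_P^2-2n\qquad\text{for all }x. \tag{12}
$$

### A. Proof of Theorem 1

Put $A=R+P^{-1}$ and $\bar A=\mathbb ET+P^{-1}$. We use four events, each of probability at least $1-\delta/4$.

*Step 1: frequencies at which the input is unusually small.* Let $\psi(\omega)=[1,e^{i\omega},\dots,e^{i(n-1)\omega}]^T$, and define the deterministic measure
$$
\mu(d\omega)=\psi^*\bar A^{-1}\psi\ \mathbb E|U(e^{i\omega})|^2\,\frac{d\omega}{2\pi}.
$$
By (6), its total mass is $\operatorname{Tr}(\bar A^{-1}\mathbb ET)=\bar d$. Put
$$
\epsilon=\left[\frac{\delta}{40(1+\bar d)}\right]^2,\qquad
\mathcal W=\{\omega:|U(e^{i\omega})|^2<\epsilon\,\mathbb E|U(e^{i\omega})|^2\}.
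$$
The real and imaginary parts of $U(e^{i\omega})$ are Gaussian, and one of them carries at least half the second moment. Lemma 2 gives $\mathbb P(\omega\in\mathcal W)\le3\sqrt{2\epsilon}\le5\sqrt\epsilon$ for each $\omega$. By Fubini's theorem and Markov's inequality, $\mu(\mathcal W)\le1/2$ with probability at least $1-\delta/4$.

The Cauchy–Schwarz inequality gives $|p_x(e^{i\omega})|^2\le(x^T\bar Ax)\,\psi^*\bar A^{-1}\psi$. Restricting (6) to the complement of $\mathcal W$, we obtain
$$
x^TTx\ge\epsilon\left[x^T(\mathbb ET)x-\mu(\mathcal W)\,x^T\bar Ax\right]\quad\text{for all }x .
$$
Hence $T+P^{-1}\succeq(\epsilon/2)\bar A$ on the first event.

*Step 2: the boundary rows.* Let $b=\operatorname{Tr}(\Phi_+P\Phi_+^T)$. Then $\Phi_+^T\Phi_+\preceq bP^{-1}$, so $T+P^{-1}\preceq(1+b)A$. The second event is $b\le4\bar b/\delta$. On the first two events,
$$
A\succeq\gamma\bar A,\qquad\gamma=\frac{\delta^3}{12800(1+\bar d)^2(1+\bar b)} .
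$$

*Step 3: the mixture bound.* We now have $R+\gamma\bar A\preceq2A$. Put $F=\gamma^{-1}\bar A^{-1/2}R\bar A^{-1/2}$. Lemma 1, applied with the deterministic matrix $\gamma\bar A$, gives on a third event
$$
\Gamma(P)=Z^TA^{-1}Z\le2Z^T(R+\gamma\bar A)^{-1}Z\le2\log\det(I+F)+4\log(4/\delta).
$$

*Step 4: the determinant.* Put $\bar F=4(\gamma\delta)^{-1}\bar A^{-1/2}(\mathbb ET)\bar A^{-1/2}$, so that $\mathbb EF\preceq(\delta/4)\bar F$. By concavity,
$$
\log\det(I+F)\le\log\det(I+\bar F)+\operatorname{Tr}[(I+\bar F)^{-1}(F-\bar F)].
$$
By Markov's inequality, the trace is nonpositive with probability at least $1-\delta/4$. The eigenvalues of $\bar F$ are $4h_i/(\gamma\delta)$, and $4\cdot12800\le16^4$. This proves (7). ∎

### B. Proof of Corollary 1

The right side of (7) bounds the $(1-\delta)$-quantile of $\Gamma(P)$. Its integral over $\delta\in(0,1)$ therefore bounds $\mathbb E\Gamma(P)$.

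1. Use $h_i\le1$, $\bar d\le n$ and $\bar b\le n^2s$, and then apply (4).

2. Here $P\preceq D:=c'\operatorname{diag}(\alpha^k)$, with $c'$ independent of $n$. Thus $\bar b\le c'\bar u^2\sum_kk\alpha^k=O(1)$. By interlacing, the $i$th eigenvalue of $D^{1/2}(\mathbb ET)D^{1/2}$ is at most the trace of its block with indices $k\ge i$, which is $O(N\alpha^i)$. In decreasing order, $h_i\le\min\{1,O(N\alpha^i)\}$, and so $\bar d=O(\log N)$. For $a\ge2$ it follows that
$$
\sum_i\log(1+ah_i)=O((\log N+\log a)\log a).
$$
In (7) we have $\log a=O(\log\log N+\log(1/\delta))$. Integration gives the claim.

3. When $\lambda_n(R)\ge1$, we have $\operatorname{err}(\hat\theta^{\rm LS})=\|\Pi V\|^2\le2\Gamma(I_n)$, and $\Gamma(I_n)=O_p(1)$. By (11), and (12) with $x=0$, also $\|\Phi(\hat\theta_{\rm Sy}-\theta_0)-\Pi V\|^2=O_p(1)$. Division by $\lambda_n(R)$ gives consistency. ∎

### C. Proof of Theorem 2

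*Step 1: reduction to one diagonal kernel.* Multiplying $u$ by a constant and dividing $P$ by its square changes none of the quantities in (8). We may therefore assume $\kappa\bar p=1$, so that $u(t)^2\le\kappa s$.

Put $J_0=\lceil\log_2(1+N\kappa s)\rceil$. Given $D\preceq P\preceq\kappa D$, round each diagonal entry of $\kappa D$ up to the set $\{1,2^{-1},\dots,2^{-J_0}\}$. The resulting nonincreasing diagonal matrix $D'$ satisfies $P\preceq D'\preceq2\kappa P+2^{-J_0}I$. Thus
$$
\Gamma(P)\le\Gamma(D'),\qquad L(D')\le L(P)+n\log(4\kappa).
$$
There are at most $(J_0+1)^n$ such matrices. Replacing $s$ by $\kappa s$ and $\delta$ by $\delta(J_0+1)^{-n}$ changes only the constant in $r_N(\delta)$.

By a union bound, it suffices to prove (8) with $\kappa=1$ for one nonincreasing diagonal matrix $0\prec P\preceq I$, assuming $u(t)^2\le s$. Write $\Gamma=\Gamma(P)$ and $L=L(P)$. We may assume $\Gamma\ge2$.

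*Step 2: localization.* Put
$$
G_0=n\log(1+Ns)+2\log(3/\delta),\qquad H=\sqrt{1+n^2s}\,(1+\sqrt{G_0}),\qquad\chi=\operatorname{cond}(R+I).
$$
Then $L\le G_0$ and $\chi\le\min\{\operatorname{cond}(R),1+nNs\}$.

Two deterministic measures $\pi_1,\pi_2$, each of mass at most one, are constructed below. By Lemma 1, with probability at least $1-\delta$,
$$
Z^T(R+I)^{-1}Z\le G_0,\qquad\int e^{\Psi/2}d\pi_j\le3/\delta\quad(j=1,2). \tag{13}
$$
We work on this event.

Let $A=R+P^{-1}$ and $\|x\|_*^2=x^T(T+I)x$. Since $\Phi_+^T\Phi_+\preceq n^2sI$,
$$
R+I\preceq T+I\preceq(1+n^2s)(R+I)\preceq(1+n^2s)A. \tag{14}
$$
In particular, $|x^TZ|\le\sqrt{G_0}\|x\|_*$ and $\|\Phi x\|\le\|x\|_*$. Expanding $\Psi$ gives
$$
\|x\|_*\le H,\quad\|x''-x\|_*\le2/H\quad\Longrightarrow\quad|\Psi(x'')-\Psi(x)|\le12. \tag{15}
$$

Put $\hat x=A^{-1}Z$ and $\mathcal E=\{x:(x-\hat x)^TA(x-\hat x)\le1\}$. We have $\hat x^TA\hat x=\Gamma\le G_0$ and $\Psi(x)=\Gamma-(x-\hat x)^TA(x-\hat x)+\|x\|_P^2$. Hence every $x\in\mathcal E$ satisfies
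$$
\Psi(x)\ge\Gamma-1\ge1,\qquad(x^TAx)^{1/2}\le1+\sqrt{G_0},\qquad\|x\|_*\le H,\qquad\|x\|_P\le H. \tag{16}
$$

*Step 3: factorization.* Every nonzero $p_x$ can be written as $c_0\prod_{j=1}^{n-1}f_j$, where $c_0$ is real and
$$
f_j(z)=z-a_j\quad\text{or}\quad f_j(z)=1-a_jz,\qquad|a_j|\le1 .
$$
We use the first type for zeros in the closed unit disc and the second for the other zeros. Factors equal to $1$, of the second type with $a_j=0$, make up any deficit in degree. Put $\tau_j=1-|a_j|$. Then $|f_j|\ge\tau_j$ on the unit circle. Define
$$
W(x)=\sum_{j:\ \operatorname{Im}a_j>0}\log(1/\tau_j)\in[0,\infty]. \tag{17}
$$
This sum has one term for each conjugate pair, and so at most $m$ terms.

Jensen's formula and $|f_j|\le2$ give $2^{-n}\|x\|\le|c_0|\le\|x\|$. For $x\in\mathcal E$, the inequalities $1\le\Psi(x)\le2x^TZ$, together with (13) and (16), give $[2H\sqrt{1+nNs}]^{-1}\le\|x\|\le H$. Hence $2^{-J}\le|c_0|\le2^J$, where
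$$
J=\left\lceil n+\log_2\left(2n^2H^2\sqrt{1+nNs}\right)\right\rceil .
$$

*Step 4: moving zeros away from the circle.* Fix $x\in\mathcal E$ and put $\tau_*=(2n^2H^2\sqrt\chi)^{-1}\ge2^{-J}$. Move each $a_j$ with $\tau_j<\tau_*$ radially to modulus $1-\tau_*$. The result is a real polynomial $p_{x'}$ with
$$
W(x')\le\min\{W(x),\,m\log(1/\tau_*)\}. \tag{18}
$$

Dividing a polynomial by one of its factors $f_j$ convolves its coefficients with at most $n$ powers of $a_j$. The coefficient norm thus grows by at most a factor $n$. Each move therefore changes the current polynomial by at most $n\tau_*$ times its norm, and
$$
\|x'-x\|\le[(1+n\tau_*)^n-1]\|x\|\le2n^2\tau_*\|x\| .
$$
By (14) and (16), $\|x'-x\|_*\le2n^2\tau_*\sqrt\chi\,H=1/H$. In particular, $\|x'\|_*\le2H$.

*Step 5: the first measure, useful when $W$ is small.* Let $\epsilon=1/(4nH^2)$. For each level $i=0,\dots,J$, choose a net of radius $\epsilon2^{-i-1}$ for
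$$
\{a\in\mathbb C:\ 2^{-i-1}<1-|a|\le2^{-i}\}.
$$
A polar grid needs at most $C2^i/\epsilon^2$ points. The real points of this set have a real net of the same radius with at most $C/\epsilon$ points. Choose also at most $CJ/\epsilon$ real numbers that approximate every $c_0$ with $2^{-J}\le|c_0|\le2^J$ to relative accuracy $\epsilon$.

Define $\pi_1$ as the law of the real polynomial obtained by the following uniform choices:

- the number of conjugate pairs, from $\{0,\dots,m\}$;
- for each pair and each real factor, its type, its level and a point of the corresponding net;
- the constant factor.

Round the constant and the factors of $p_{x'}$ to these nets, preserving conjugation, and call the result $p_{x''}$. On the unit circle, each of these $n$ factors changes by a relative amount at most $\epsilon$. Thus $|p_{x''}-p_{x'}|\le2n\epsilon|p_{x'}|$ there. By (6), $\|\cdot\|_*$ is a weighted $L^2$ norm on the circle, so $\|x''-x'\|_*\le1/H$.

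A factor at level $i$ has $2^i\le1/\tau_j$. Consequently,
$$
\log(1/\pi_1\{x''\})\le W(x')+Cn\log(nHJ).
$$
By (15) and (16), $\Psi(x'')\ge\Gamma-13$. Combining this with (13) and (18), we obtain, for every $x\in\mathcal E$,
$$
\Gamma\le\min\{2W(x),\,m\log\chi\}+Cn\log(nHJ)+2\log(1/\delta). \tag{19}
$$
Since $\log(nHJ)\le C\log[2n(1+s)\log(3N/\delta)]$, this proves the second bound in (8). It also proves the first bound if some $x\in\mathcal E$ has $W(x)\le L/4$.

*Step 6: the second measure, useful when $W$ is large.* Let $\mathcal B=\{x:\|x\|_P\le H\}$ and $\mathcal B_w=\{x\in\mathcal B:W(x)\ge w\}$. By Lemma 3,
$$
\pi_2(\cdot)=\frac1{1+G_0}\sum_{w=0}^{\lfloor G_0\rfloor}\frac{e^{w-1}\operatorname{vol}(\,\cdot\cap\mathcal B_w)}{[1152n^4(1+G_0)]^n\operatorname{vol}\mathcal B}
$$
has mass at most one.

In the remaining case, $W>L/4$ throughout $\mathcal E$. Then $\mathcal E\subset\mathcal B_w$ for $w=\lfloor L/4\rfloor\le G_0$. Moreover,
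$$
\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal B}=H^{-n}(\det A\det P)^{-1/2}=H^{-n}e^{-L/2}.
$$
Since $1+G_0\le H^2$, it follows that $\log\pi_2(\mathcal E)\ge-L/4-Cn\log(nH)$. By (13) and (16), $e^{(\Gamma-1)/2}\pi_2(\mathcal E)\le3/\delta$. Hence
$$
\Gamma\le L/2+Cn\log(nH)+2\log(1/\delta),
$$
which completes the proof. ∎

### D. Proof of Theorem 3

Apply Theorem 2 to $\mathcal K(\kappa,2\bar p)$, which contains every sum of two kernels of the family. Doubling $\bar p$ changes only the constant in $r_N$.

Let $\hat P$ be the selected kernel, let $P=P(\eta)$ have $\|\theta_0\|_P<\infty$, and put $x=\hat\theta_\beta-\theta_0$. Minimality of $\mathcal F_\beta$ and (2) give
$$
\|\Phi x\|^2+\|\hat\theta_\beta\|_{\hat P}^2+\beta L(\hat P)\le2x^TZ+\|\theta_0\|_P^2+\beta L(P).
$$
The norm associated with a sum of kernels satisfies $\|x\|^2_{\hat P+P}\le\|\hat\theta_\beta\|^2_{\hat P}+\|\theta_0\|_P^2$. Evaluating (3) at $x/(2\beta)$ therefore yields
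$$
2x^TZ\le2\beta\,\Gamma(\hat P+P)+\frac{\|\Phi x\|^2+\|\hat\theta_\beta\|_{\hat P}^2+\|\theta_0\|_P^2}{2\beta}.
$$
By (8) and subadditivity of $L$,
$$
2\beta\,\Gamma(\hat P+P)\le\beta L(\hat P)+\beta L(P)+2\beta r_N(\delta).
$$
When these three inequalities are combined, the terms $\beta L(\hat P)$ cancel. Rearranging gives (9). ∎

### E. Proof of Theorem 4 and Corollary 2

Here the implied constants may depend on $n$, $\bar u$, $\theta_0$ and $P$.

*Step 1: the batches.* The time $t_{M+1}$ lies between $\nu^6q^{-2M}$ and $O(\nu^7q^{-2M})$. Maximality of $M$ then gives $M=\nu^2(1+o(1))$.

If a batch uses the input $u_\xi$, the row of $X_i$ at time $t$ is
$$
\frac{2\bar u}m\sum_l\cos\big(\omega_l(\xi)(t-1-m)\big)f^T(\omega_l(\xi)).
$$
The frequencies stay away from each other and from $0$ and $\pi$. Hence $X_i^TX_i=N_iG(\xi)+O(1)$, uniformly in $i$ and $\xi\in\Xi$. In particular, $g_i$ is well defined for large $N$. Since $X_i$ is $\mathcal G_{t_i}$-measurable, the vectors $g_i$ are independent $\mathcal N(0,I_m)$.

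It follows that $\mathbb E\sum_i\|\xi_i-\xi_{i-1}\|=O(\nu^{-2}/(1-q))=O(1/\nu)$. Thus $\max_i\|\xi_i\|=O_p(1/\nu)$. We work on the event that all $\xi_i\in\Xi$, whose probability tends to one.

*Step 2: a filter that fits the noise.* Put
$$
x=\nu^{-2}x_{\xi_M},\qquad e_i=\nu q^{-i}G(0)^{1/2}(\xi_M-\xi_{i-1})=(1-q^2)\sum_{j=i}^Mq^{j-i}g_j .
$$
Then $\mathbb E\sum_i\|e_i\|^2\le mM(1-q^2)=O(\nu)$. The recursion $e_i=(1-q^2)g_i+qe_{i+1}$, with $e_{M+1}=0$, gives
$$
\|g_i-e_i\|^2+\frac{q^2}{1-q^2}\|e_i\|^2=q^2\|g_i\|^2+\frac{q^2}{1-q^2}\|e_{i+1}\|^2 .
$$
Summing over $i$, we find
$$
\sum_i\left(2g_i^Te_i-\|e_i\|^2\right)\ge(1-q^2)\sum_i\|g_i\|^2=m\nu+o_p(\nu). \tag{20}
$$

On the steady rows of batch $i$, the filter $x_{\xi_{i-1}}$ has zero output. There $\Phi x=\nu^{-2}X_i(\xi_M-\xi_{i-1})$. These rows contribute $2g_i^T\tilde e_i-\|\tilde e_i\|^2$ to $\Psi(x)$, where
$$
\tilde e_i=\nu^{-2}(X_i^TX_i)^{1/2}(\xi_M-\xi_{i-1})=[I+O_p(1/\nu)]e_i
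$$
uniformly in $i$. By the Cauchy–Schwarz inequality, replacing $e_i$ by $\tilde e_i$ changes the left side of (20) by $O_p(\sqrt\nu)$.

The other nonzero rows of $\Phi$ lie in a deterministic set of $O(\nu^2)$ times. On them $|\phi^T(t)x|=O(\nu^{-2})$, so they contribute $O_p(1)$. Therefore
$$
\Psi(x)\ge m\nu-o_p(\nu),\qquad\|x\|=O(\nu^{-2}). \tag{21}
$$

*Step 3: the fitted noise.* The first $n$ rows of $\Phi$ form a fixed triangular matrix with diagonal entries $\bar u$. Hence $\lambda_n(R)$ is bounded away from zero. Theorem 2 with $\bar p=\nu$ gives
$$
\Gamma(P)\le\|\Pi V\|^2\le(1+O(1/\nu))\,\Gamma(\nu I)\le m\nu+O_p(\log\nu).
$$
Together with (3) and (21), this shows that
$$
\Gamma(P)=m\nu+o_p(\nu),\qquad\|\Pi V\|^2=m\nu+o_p(\nu). \tag{22}
$$

*Step 4: the eigenvalues.* Consider the $(n-2m)$-dimensional space of vectors $x'$ with $p_{x'}=p_{x_{\xi_M}}\,h$ and $\deg h<n-2m$. The first factor has constant term one and bounded coefficients, so $\|h\|=O(\|x'\|)$. On the steady rows of batch $i$, the filter $p_{x_{\xi_{i-1}}}h$ has zero output. Hence
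$$
\|\Phi x'\|^2=O\Big(\nu^2+\sum_iN_i\|\xi_M-\xi_{i-1}\|^2\Big)\|x'\|^2=O\Big(\nu^2+\nu^4\sum_i\|e_i\|^2\Big)\|x'\|^2 .
$$
Thus $\lambda_{2m+1}(R)=O_p(\nu^5)$, while $\lambda_1(R)=O(N)$. It follows that $L(P)\le2m\nu+O_p(\log\nu)$. Step 3 also gives $\log\operatorname{cond}(R)\le\nu+O(1)$. The matching lower bounds follow from (8) and (22). This proves part 1.

*Step 5: the estimators.* For LS, part 2 is (22). For the other two estimators, (11), (12), (21) and (22) give $\|\Phi(\hat\theta-\theta_0)-\Pi V\|^2=o_p(\nu)$. This proves part 2.

For part 3, let $\hat P$ be the selected kernel. Since $Y=V$, the cost equals $\|V\|^2-\Gamma+\beta L$. Therefore
$$
\Psi(\hat\theta_\beta)\ge\Gamma(\hat P)\ge\Gamma(P)-\beta L(P)=(1-2\beta)m\nu+o_p(\nu).
$$
By (11), $\|\Phi\hat\theta_\beta-\Pi V\|^2\le2\beta m\nu+o_p(\nu)$. The triangle inequality and (22) give part 3.

*Step 6: Corollary 2.* Integrating (8) over $\delta$ gives $\mathbb E\Gamma(P)\le m\log N+O(\log\log N)$, uniformly over the inputs. With (4), this yields the upper bounds. For $n\ge3$, the lower bound follows from part 2 because the error is nonnegative. ∎

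### F. Proof of Proposition 1

Let $h=(\log N)/N$ and $A_t=I_2+\sum_{j\le t}\phi(j)\phi^T(j)$. Let $\vartheta_t$ be the estimate (2) with kernel $I_2$ at time $t$, and put $\vartheta_0=0$. Choose $\phi(t)$ orthogonal to $\vartheta_{t-1}$, scaled so that $\phi^T(t)A_{t-1}^{-1}\phi(t)=h$.

Then $\vartheta_t=\vartheta_{t-1}+A_t^{-1}\phi(t)v(t)$, and
$$
L(I_2)=N\log(1+h),\qquad\Gamma(I_2)=\vartheta_N^TA_N\vartheta_N=\frac h{1+h}\sum_{t=1}^Nv(t)^2 .
$$
Thus $\Gamma/L\to1$ in probability, and $\operatorname{Tr}R\le\det(I+R)\le N$.

EB selects $I_2$ when $\Gamma>L$, which is an event of the form $\sum_tv(t)^2>N+O(\log N)$. Its probability tends to $1/2$ by the central limit theorem. When $\Gamma<L$, the error is zero.

Finally, $\vartheta_t$ is a martingale, and $A_t^{-1}\phi(t)\phi^T(t)A_t^{-1}\preceq A_{t-1}^{-1}-A_t^{-1}$. Hence $\mathbb E\|\vartheta_N\|^2\le2$. It follows that $\|\Phi\vartheta_N\|^2=\Gamma(I_2)-\|\vartheta_N\|^2=(1+o_p(1))\log N$. ∎

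## APPENDIX B

### A. The Method of Mixtures

**Lemma 1** ([10], [11]). *Let $\sigma=1$. For a deterministic measure $\pi$ on $\mathbb R^n$ of mass at most one, $\int e^{\Psi/2}d\pi\le1/\delta$ with probability at least $1-\delta$. In particular, for deterministic $\Lambda\succ0$, with probability at least $1-\delta$,*
$$
Z^T(R+\Lambda)^{-1}Z\le\log\det(I+\Lambda^{-1}R)+2\log(1/\delta).
$$

*Proof.* Successive conditioning gives $\mathbb Ee^{\Psi(x)/2}=1$ for each $x$. Apply Tonelli's theorem and Markov's inequality. The second statement is the case $\pi=\mathcal N(0,\Lambda^{-1})$. ∎

### B. Small Values of a Gaussian Variable

**Lemma 2.** *If $X$ is real Gaussian with $\mathbb EX^2=1$, then $\mathbb P(|X|\le a)\le3a$ for all $a>0$.*

*Proof.* We may assume that $a<1/3$ and that $X$ has positive variance. If the variance is at least $1/2$, the density is at most $1/\sqrt\pi<1$. Otherwise, the mean is at distance at least $\Delta=1/\sqrt2-1/3$ from $[-a,a]$. The density on that interval is then at most $1/(\Delta\sqrt{2\pi e})<1$. ∎

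### C. Volume of Polynomials with Zeros near the Unit Circle

**Lemma 3.** *Let $P\succ0$ be diagonal with nonincreasing entries, let $\mathcal B=\{x:\|x\|_P\le H\}$, and let $W$ be given by (17). For all $w\ge0$,*
$$
\operatorname{vol}\{x\in\mathcal B:W(x)\ge w\}\le e^{1-w}\,[1152n^4(1+w)]^n\operatorname{vol}\mathcal B .
$$

*Proof.* Put $\iota=1/(6n^2)$ and $\mathcal I=[1-\iota,1+\iota]$. Extend $\|\cdot\|_P$ to complex coefficient vectors, and identify polynomials with their coefficients.

*Radial moves change the norm little.* Suppose that $p=(z-\zeta)\tilde p$ and $|\zeta|\in\mathcal I$. Then $\tilde p_k=\sum_{j>k}\zeta^{j-k-1}p_j$. The powers of $\zeta$ have modulus at most $e$, and the weights $1/P_{kk}$ are nondecreasing. Hence $\|\tilde p\|_P\le en\|p\|_P$. Moving at most $n-1$ zeros radially within $\mathcal I$ therefore multiplies the norm by at most $(1+2en\iota)^n<3$.

*Root coordinates.* Almost every $p_x$ has degree $n-1$ and simple zeros $z_j$. Suppose that there are $k_1$ real zeros and $k_2$ conjugate pairs $\varrho_je^{\pm i\omega_j}$, with $0<\omega_j<\pi$. Take as coordinates the leading coefficient $x_n$, the real zeros and the pairs $(\varrho_j,\omega_j)$. The map to the coefficients is $k_1!\,k_2!$-to-one. Its Jacobian is given by the standard formula (see, e.g., [20])
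$$
\mathcal J=2^{k_2}|x_n|^{n-1}\prod_{i<j}|z_i-z_j|\prod_{j=1}^{k_2}\varrho_j .
$$

Partition the coordinate space according to which radii belong to $\mathcal I$. On a piece where $k$ radii do so, fix all other coordinates. The resulting fibre is $\mathcal I^k$. By the preceding paragraph, a fibre that meets $\mathcal B$ is contained in $3\mathcal B$.

*The Jacobian on a fibre.* In each radius, $\mathcal J$ is the modulus of a polynomial $h$ of degree at most $2n$. Markov's polynomial inequality [21] states that
$$
\sup_{\mathcal I}|h'|\le2(2n)^2|\mathcal I|^{-1}\sup_{\mathcal I}|h| .
$$
It extends to complex $h$ by taking real parts of unimodular multiples. Thus $|h|$ is at least half its maximum on an interval of length $|\mathcal I|/(16n^2)$. Its maximum is therefore at most $32n^2$ times its average. Applying this in each radius gives
$$
|\mathcal I|^k\sup_{\mathcal I^k}\mathcal J\le(32n^2)^n\int_{\mathcal I^k}\mathcal J. \tag{23}
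$$

*The part of a fibre where $W\ge w$.* A pair with radius in $\mathcal I$ has $\tau_j\ge|\varrho_j-1|/2$. Any other pair has $\tau_j\ge\iota/2$. So $W\ge w$ implies
$$
\sum_{j:\ \varrho_j\in\mathcal I}\log\frac{\iota}{|\varrho_j-1|}\ge w-n\log(12n^2).
$$
Under the uniform law on $\mathcal I^k$, the summands are independent standard exponential variables. Chernoff's bound with parameter $w/(1+w)$ shows that this event occupies a fraction at most $e^{1-w}[12n^2(1+w)]^n$ of the fibre.

Together with (23), this gives on every fibre
$$
\int\mathcal J\,\mathbf 1_{\mathcal B\cap\{W\ge w\}}\le e^{1-w}[384n^4(1+w)]^n\int\mathcal J\,\mathbf 1_{3\mathcal B}.
$$
Integrate over the other coordinates, divide by $k_1!\,k_2!$, and sum over all pieces and all $k_2$. Since $\operatorname{vol}(3\mathcal B)=3^n\operatorname{vol}\mathcal B$, the lemma follows. ∎
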